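# The Optimal Competitive Ratio for Individually Fair Cohort Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individual fairness ties the treatment of a candidate to that of all similar candidates, including those who have not yet applied. Existing online algorithms for fair cohort selection either have no utility guarantee, or derive both the fairness constraint and the objective from a single score and keep candidates on hold. We solve the problem for an arbitrary metric and an arbitrary monotone submodular utility when $n$ candidates arrive in random order. Our algorithm decides on each candidate immediately, selects exactly $k$, and is exactly fair. Its competitive ratio against the best fair offline lottery is $(1+o(1))\ln(n/k)/\ln\ln(n/k)$, which is optimal including the leading constant. For linear utilities we determine the optimal ratio for every number of candidates on hold. When the metric is accessible only through one fair classifier, we obtain a constant ratio.

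## 1 Introduction

A selection procedure is individually fair [DHPRZ12] if its selection probabilities satisfy $|p_i-p_j|\le \mathcal D(i,j)$ for a given similarity metric $\mathcal D$. Dwork and Ilvento [DI19] observed that this property is easily lost when decisions compete for a fixed number of places. They posed the *fair cohort selection problem*, which asks for a fair way to choose exactly $k$ of $n$ candidates. Their algorithm PermuteThenClassify goes through the candidates in random order and decides on each immediately, but it makes no promise about the quality of the cohort.

Bairaktari, Langton, Nguyễn, Smedemark-Margulies and Ullman [BLNSU20] asked for cohorts that are also useful. They gave optimal or nearly optimal algorithms under three restrictions. The metric is replaced by the difference between the scores of one classifier. The objective is additive over the cohort and is measured through those same scores. Finally, online algorithms may leave at least $k$ candidates waiting until the stream ends.

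We ask how much utility is achievable without these restrictions. The difficulty is that accepting a candidate creates an obligation to similar candidates in the future, while rejecting one limits what can later be offered to a similar but more valuable candidate.

**Random Arrivals.** We work in the setting in which PermuteThenClassify operates: $n$ is known, the order is uniformly random, and selection probabilities are taken over the order and the algorithm's coins. Distances and utilities are revealed as candidates arrive. The benchmark is the best fair lottery for the whole instance. Some assumption on the order is needed, since an adversarial order leaves essentially nothing better than a uniform lottery unless many candidates wait (Example 2.1).

**General Metrics.** Write
$$L(y)=\frac{\ln y}{\ln\ln y}.$$
Our main result has three parts.

1. For every metric and every monotone submodular utility, an exactly fair algorithm with immediate decisions achieves competitive ratio $(1+o(1))L(n/k)$ (Theorem 3.1).
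2. For linear utilities, keeping up to $B$ candidates on hold improves the ratio to $(1+o(1))L(n/(k+B))$ (Theorem 3.2).
3. Every fair algorithm with at most $B\ge0$ candidates on hold has ratio at least $(1-o(1))L(n/(k+B))$. This holds even for linear utilities, with all values and distances in $\{0,1\}$ (Theorem 3.3).

Each $o(1)$ vanishes as the argument of $L$ grows, uniformly in the other parameters. Thus a waiting list of length $O(k)$ gives no asymptotic advantage, one of length $\sqrt{kn}$ halves the ratio, and a constant ratio requires $k+B=\Omega(n)$.

**Black-Box Classifiers.** Suppose that, as in [BLNSU20], we see only the scores of a fair classifier and must not expand their differences. Then immediate decisions achieve a constant ratio for every monotone submodular utility, whether or not it is related to the scores. With $d$ classifiers the ratio is $O(d\log\log(n/k))$, and the linear dependence on $d$ is necessary (Theorems 4.1 and 4.2). We do not determine whether the $\log\log$ factor is needed.

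For linear utilities, all our immediate-decision algorithms run in expected polynomial time (Appendix A). We make no running-time claim for submodular utilities or for Theorem 3.2.

### 1.1 Techniques

**Exact Fairness.** It is natural to solve the offline problem on the candidates seen so far and give the newest one their share. This is unfair. Of two candidates at distance zero, a valuable one gets a share whenever they arrive, while a worthless one gets a share only by arriving second.

Instead, we solve the offline problem on a random sample $S$ and extend the solution to a fair function $F_S$ on all candidates. The average $\mathbb E_S F_S$ is fair. An arriving candidate can estimate their own coordinate without bias by resampling the past, both with and without themselves in $S$.

**Exact Cohort Size.** Running out of seats distorts these probabilities, and so does giving unused seats to the last arrivals. We remove the first distortion by conditioning on the unordered set of earlier arrivals. For the second, we add a correction to each acceptance probability that cancels it identically. The final probabilities are a multiple of $\mathbb E_SF_S$ plus a constant.

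**Overfitting.** The sample optimum may favor candidates whose neighbors happen to be missing from $S$, so that $F_S$ has large mass outside $S$. We show that omitting a $\gamma$ fraction of the candidates inflates the mass by at most about $\ln(n/k)/\ln(1/\gamma)$, in any metric. A smaller $\gamma$ leaves less time to select. Balancing these two losses gives $L(n/k)$, and the lower bound shows that every algorithm faces the same tradeoff.

### 1.2 Related Work

**Individual Fairness and Cohort Selection.** The closest works are [DI19] and [BLNSU20]. Downstream uses of a cohort are studied in [DIJ20]. The online algorithms of [BLNSU20] tolerate adversarial order and unknown $n$, so our results do not subsume theirs. En, Faenza, Lodi and Muñoz [EFLM26] obtain sublinear regret for i.i.d. arrivals when the Lipschitz constraint applies only within a batch. Gupta and Kamble [GK21] impose Lipschitz constraints across time in a learning problem. We know of no earlier competitive analysis of cohort selection for a general metric.

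**Secretary Problems.** Without fairness, the optimal ratio tends to $1$ as $k$ grows for linear utilities [Kle05], and is constant for submodular ones [BHZ13]. Shortlists were studied in [ASS19]. Other notions of fairness in optimal stopping concern arrival position [BJS14], groups [CCDN21], or independence from identity and time [AK22]. A lower bound of order $\log n/\log\log n$ is known for general downward-closed constraints [BIK07]. In our problem every set of size $k$ is feasible, and the loss comes from fairness alone.

**Tools.** Re-solving on the observed set and analyzing backward in time come from [KRTV13], and Lemma 2.2 adapts the submodular analysis of [KT17]. Dividing by the probability that a seat is available is a standard device [Ala14, AK22]. We also use McShane's extension [McS34] and a counting argument in the spirit of sample compression [LW86].

## 2 Preliminaries

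### 2.1 Models

An instance consists of a set $U$ of $n$ candidates, a metric $\mathcal D$ on $U$, and a monotone submodular function $f$ with $f(\emptyset)=0$. Distinct candidates may be at distance zero, in which case we call them *twins*. The utility is *linear* if $f(C)=\sum_{i\in C}u_i$ with $u_i\ge0$. Candidates have fixed names, which we use to break all ties.

A vector $q\in[0,1]^S$, for $S\subseteq U$, is *fair* if $|q_i-q_j|\le\mathcal D(i,j)$ for all $i,j\in S$. Pointwise minima and maxima of fair vectors are fair. We write $q(A)=\sum_{i\in A}q_i$ and $f(i\mid Q)=f(Q\cup\{i\})-f(Q)$.

**Definition 2.1 (Online Fair Cohort Selection).** The algorithm knows $n$ and $k$. Candidates arrive in a uniformly random order $i_1,\dots,i_n$. At time $t$ it knows $\mathcal D$ and $f$ on $T_t=\{i_1,\dots,i_t\}$. Acceptances and rejections are final, and between arrivals at most $B$ candidates may be *pending*, meaning arrived but undecided. In the end exactly $k$ candidates must be accepted. The algorithm is *fair* if its vector of selection probabilities is fair on every instance. It makes *immediate decisions* if $B=0$.

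**Definition 2.2 (Competitive Ratio).** Let $\mathrm{OPT}$ be the maximum of $\mathbb E f(C)$ over random $k$-subsets $C\subseteq U$ with fair marginals. An algorithm is *$c$-competitive* if its expected utility is at least $\mathrm{OPT}/c$ on every instance.

We denote an optimal random cohort by $C^*$ and its marginals by $p^*$.

**Example 2.1.** Suppose instead that the order is adversarial, and let $n\ge2k$. First present $n-k$ worthless candidates at mutual distance $1$. At most $k+B$ of them remain unrejected. Now take the $k$ who are least likely to remain, and present a twin of value $1$ for each. A fair algorithm earns at most $k(k+B)/(n-k)$, whereas choosing a random member of each pair earns $k/2$. The ratio is therefore $\Omega(n/(k+B))$.

We use two standard consequences of submodularity. If the random set $C$ has marginals $q$ and $Q$ is fixed, then
$$\mathbb E f(C)\le f(Q)+\sum_i q_i f(i\mid Q).\tag{1}$$
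If $S$ is a uniform $m$-subset of $U$, independent of $C$, then
$$\mathbb E f(C\cap S)\ge \frac mn\,\mathbb E f(C).\tag{2}$$
For (2), order $C$ and note that each retained element contributes at least its gain over all its predecessors. In particular, the uniform lottery is $(n/k)$-competitive.

### 2.2 Online Rounding

All our algorithms use one rounding procedure. Its parameters are $\varepsilon\in(0,1/2]$, positive reals $\beta,b$, and positive integers $r<n$ and $w$ such that
$$k \text{ divides } w,\qquad w+k\le\varepsilon r,\qquad \beta+\frac{bw}{k}\le1-\varepsilon.\tag{3}$$
The *sample size* is $m=n-r$, and the *window* is the set of times $W=\{n-k-w+1,\dots,n-k\}$. We write $\mathbb E_{S\subseteq T}$ for the average over $m$-subsets of $T$.

**Definition 2.3 (Sample Rule).** A sample rule assigns a function $G_S:U\to[0,\beta]$ to every $m$-subset $S\subseteq U$, so that
$$\mathbb E_{S\subseteq T}\,G_S(T)\le(1-\varepsilon)bn\qquad\text{for all }T\subseteq U\text{ with }|T|\in W.\tag{4}$$
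The rule is *local* if $G_S(i)$ is determined by $S$, $i$ and the restriction of the instance to $S\cup\{i\}$.

For $|T|=t\in W$ and $i\in T$, define
$$g(T,i)=\frac mn\,\mathbb E_{S\subseteq T}[G_S(i)\mid i\in S]+\frac rn\,\mathbb E_{S\subseteq T}[G_S(i)\mid i\notin S].$$
Let $\bar g(T)$ be the average of $g(T,i)$ over $i\in T$. Since $(1-\varepsilon)r+1\le t-m\le r$, condition (4) gives
$$\bar g(T)=\frac1n\,\mathbb E_{S\subseteq T}\Big[G_S(S)+\frac r{t-m}\,G_S(T\setminus S)\Big]\le\Big(1-\frac1n\Big)b.\tag{5}$$
The target acceptance probability, and its average over $i\in T$, are
$$x(T,i)=g(T,i)+\frac tn\big(b-\bar g(T)\big),\qquad \bar x(T)=\frac tn\,b+\Big(1-\frac tn\Big)\bar g(T).\tag{6}$$
Hence $0\le g\le x\le g+b\le\beta+b$ and $\bar x\le b$.

> **Alg. 1: Online Rounding**
>
> **Input:** a stream of candidates and a sample rule $G$.
> **Output:** a cohort of size $k$.
>
> 1. Divide $W$ into $k$ blocks of $w/k$ times, and give each block one seat. Reject everyone who arrives before $W$.
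> 2. At time $t\in W$, set $x_t=x(T_t,i_t)$ and
> $$\alpha_t=1-\sum_{\tau}\ \mathbb E_{T\subseteq T_{t-1},\,|T|=\tau}\ \bar x(T),$$
> where $\tau$ ranges over the earlier times in the block of $t$ and $T$ is uniform.
> 3. Draw an independent uniform $\xi_t\in[0,1]$, and *nominate* $i_t$ if $\xi_t\le x_t/\alpha_t$. Accept $i_t$ if they are nominated and the block's seat is open. Otherwise reject them.
> 4. If $R$ seats are open after $W$, choose $R$ of the last $k$ times uniformly at random and accept exactly those arrivals.

When the rule is local, every quantity used at time $t$ is known at time $t$, so decisions are immediate.

**Lemma 2.1.** *Let $\phi(i)=\mathbb E_{S\subseteq U}G_S(i)$ and $\bar\phi=\frac1n\sum_i\phi(i)$. Algorithm 1 selects exactly $k$ candidates, with probabilities*
$$p_i=\frac kn+\frac wn\big(\phi(i)-\bar\phi\big)\ \ge\ \frac wn\,\phi(i).$$
*In particular, if every vector $\frac wnG_S$ is fair, then $p$ is fair.*

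*Proof.* Step 4 ensures that the cohort has size $k$. We first show by induction on $t\in W$ that
$$\mathbb P(i_t\text{ is accepted}\mid T_{t-1},i_t)=x_t.\tag{7}$$
Given $T_{t-1}$, the order of its members is uniform and independent of the order of the later arrivals. Acceptances at different times in one block are disjoint events. By the induction hypothesis, $\alpha_t$ is therefore the probability that the seat is open, given $T_{t-1}$ and $i_t$. By (3),
$$\alpha_t\ge1-(w/k-1)b\ge\beta+b+\varepsilon.\tag{8}$$
So $x_t/\alpha_t\in[0,1]$, and (7) follows.

Fix a candidate $i$. They arrive at each time with probability $1/n$. Conditioned on arriving among the last $k$, they are accepted with probability $\frac1k\mathbb E[R\mid i\notin T_{n-k}]$. Under that conditioning, $T_t$ is a uniform $t$-set avoiding $i$ for each $t\in W$. Thus (7) gives
$$np_i=k+\sum_{t\in W}\Big(\mathbb E[x(T_t,i)\mid i\in T_t]-\mathbb E[\bar x(T_t)\mid i\notin T_t]\Big).$$
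A uniform $m$-subset of $U$ contains $i$ with probability $m/n$, so $\mathbb E[g(T_t,i)\mid i\in T_t]=\phi(i)$. Averaging over $i$ gives $\mathbb E\,\bar g(T_t)=\bar\phi$. By (6), each summand above equals
$$\phi(i)-\frac tn\,\mathbb E[\bar g(T_t)\mid i\in T_t]-\Big(1-\frac tn\Big)\mathbb E[\bar g(T_t)\mid i\notin T_t]=\phi(i)-\bar\phi.$$
This proves the formula. The inequality holds because $w\bar\phi\le wb\le k$. ∎

For a submodular utility, the marginals do not determine the value of the cohort, so we need a second lemma.

**Lemma 2.2.** *Suppose that for every $m$-set $S$ there is a random set $C_S\subseteq S$ with $G_S(i)\ge\rho\,\mathbb P(i\in C_S)$ for all $i\in S$. Let $V=\mathbb E_{S\subseteq U}\,\mathbb E f(C_S)$ and $\kappa=\rho w/n$. Then Algorithm 1 has expected utility at least $\kappa V/(1+\kappa/\beta)$.*

*Proof.* Let $Q$ be the set of all nominees and $Q_t$ the set of those nominated after time $t$. Put $\Delta_t=f(i_t\mid Q_t)$ and $\Gamma=\sum_{t\in W}\mathbb E[x_t\Delta_t]$. A nomination does not depend on whether the seat is actually open. Hence, given $T_t$, the set $Q_t$ is independent of the order of $T_t$ and of the coins used up to time $t$.

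Add the candidates accepted in $W$ in reverse order of arrival. By submodularity, an accepted $i_t$ gains at least $\Delta_t$. By (7), the expected utility is at least $\Gamma$. Adding all nominees in reverse order and using (8) gives
$$\mathbb E f(Q)=\sum_{t\in W}\mathbb E\big[(x_t/\alpha_t)\Delta_t\big]\le\Gamma/\beta.$$
Given $T_t$ and $Q_t$, the candidate $i_t$ is uniform in $T_t$. Using $x\ge g$, keeping only the first term of $g$, and applying (1), we get
$$\mathbb E[x_t\Delta_t\mid T_t,Q_t]\ge\frac1n\,\mathbb E_{S\subseteq T_t}\sum_{i\in S}G_S(i)f(i\mid Q_t)\ge\frac\rho n\Big(\mathbb E_{S\subseteq T_t}\mathbb Ef(C_S)-f(Q_t)\Big).$$
Taking expectations and summing over $t$ yields $\Gamma\ge\kappa(V-\mathbb Ef(Q))\ge\kappa(V-\Gamma/\beta)$. Rearranging completes the proof. ∎

### 2.3 Sampling

We verify (4) with the following lemma. Let $S$ be a uniform $m$-subset of a fixed $T\subseteq U$, and suppose that $0<1-m/|T|\le\gamma<1/4$. A *probe* is a deterministic procedure that adaptively tests distinct elements of $T$ for membership in $S$.

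**Lemma 2.3.** *Let $\psi$ be concave and nondecreasing on $[0,n]$, with $\psi(0)=0$. For each $a\in\{1,\dots,m\}$, fix a nonempty family of at most $4^{-a}e^{\psi(a)}$ probes. Let $Z_a$ be the largest number of non-members found by a probe in family $a$ that finds at most $a$ members. Set $Z_a=0$ if there is no such probe, and $Z_0=0$.*

*Let $a:[0,1]\to\{0,\dots,m\}$ be a step function, depending arbitrarily on $S$, with $\int_0^1a(\theta)\,d\theta\le K\le n$. Then*
$$\mathbb E\int_0^1Z_{a(\theta)}\,d\theta\le\frac{\psi(K)+\ln3}{\ln(1/(4\gamma))}.$$

*Proof.* Suppose that a fixed probe finds at most $a$ members and at least $z$ non-members. Record its answers up to the $z$-th non-member. The possible records form a prefix-free set of binary strings of length at most $a+z$, so there are at most $2^{a+z}$ of them. Each record specifies $z$ elements that must lie outside $S$, an event of probability at most $\gamma^z$. A union bound gives
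$$\mathbb P(Z_a\ge z)\le2^{-a}e^{\psi(a)}(2\gamma)^z.$$
Let $\Lambda=\ln(1/(4\gamma))$ and $X=\max_{0\le a\le m}(\Lambda Z_a-\psi(a))$. Then
$$\mathbb Ee^X\le1+\sum_{a\ge1}2^{-a}\sum_{z\ge0}2^{-z}=3,$$
so $\mathbb EX\le\ln3$. For every $S$, Jensen's inequality gives $\Lambda\int_0^1 Z_{a(\theta)}\,d\theta\le X+\psi(K)$. Taking expectations proves the lemma. ∎

## 3 General Metrics

### 3.1 Offline Plans

Our sample rules come from solving a relaxation of the offline problem on the sample.

**Definition 3.1 (Plan).** A plan on $S$ with budget $K$ is a random subset $C\subseteq S$ whose marginal vector $q$ is fair and satisfies $q(S)\le K$. Its value is $\mathbb Ef(C)$. Its *extension* is
$$F_S(i)=\max\Big\{0,\ \max_{c\in S}\big(q_c-\mathcal D(c,i)\big)\Big\},\qquad i\in U.\tag{9}$$

The extension is fair on $U$, agrees with $q$ on $S$, and never exceeds $\max_c q_c$. Its value at $i$ depends only on $q$ and the distances from $i$ to $S$. The next lemma bounds its mass outside the sample, however the plan is chosen.

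**Lemma 3.1.** *Let $T$ and $\gamma$ be as in Section 2.3, and let $1\le K\le n$. For each $m$-subset $S\subseteq T$, choose any plan with budget $K$. Then*
$$\mathbb E_{S\subseteq T}\,F_S(T\setminus S)\le K\,\frac{\ln(33n/K)}{\ln(1/(4\gamma))}.$$

*Proof.* We associate a probe with each $a$-subset $A\subseteq T$. For each $c\in A$ in turn, it goes through $T\setminus A$ in order of increasing distance from $c$, reusing earlier answers, until it reaches a member of $S$ or runs out of elements. It finds at most $a$ members. There are at most $(en/a)^a$ such probes, so we may take $\psi(a)=a\ln(4en/a)$.

Fix $S$ and its plan. For $\theta\in[0,1]$, let $A_\theta=\{c\in S:q_c>\theta\}$ and $a(\theta)=|A_\theta|$. Then $\int_0^1a(\theta)\,d\theta=q(S)\le K$.

Suppose that $i\in T\setminus S$ has $F_S(i)>\theta$. Then $\mathcal D(c,i)<q_c-\theta$ for some $c\in A_\theta$. On the other hand, every $j\in S\setminus A_\theta$ satisfies
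$$\mathcal D(c,j)\ge q_c-q_j\ge q_c-\theta.$$
So the probe for $A_\theta$ reaches $i$ while processing $c$. Therefore $F_S(T\setminus S)\le\int_0^1Z_{a(\theta)}\,d\theta$. The result follows from Lemma 2.3, because $K\ge1$ and $12e<33$. ∎

### 3.2 Online Cohort Selection

**Theorem 3.1.** *There is a fair algorithm with immediate decisions that is $(1+o(1))L(n/k)$-competitive for every metric and every monotone submodular utility, as $n/k\to\infty$.*

*Proof.* Fix $\varepsilon\in(0,1/5]$, assume that $n/k$ is large, and let $L=L(n/k)$. Set
$$r=\Big\lfloor\frac n{\varepsilon^2L}\Big\rfloor,\qquad w=k\Big\lfloor\frac{\varepsilon r}k\Big\rfloor-k,\qquad\beta=\frac\varepsilon{1+5\varepsilon},\qquad b=(1+2\varepsilon)\frac{\beta Lk}n.\tag{10}$$
Then $(1-o(1))/(\varepsilon L)\le w/n\le1/(\varepsilon L)$. Consequently
$$\beta+\frac{bw}k\le\frac{1+3\varepsilon}{1+5\varepsilon}\le1-\varepsilon,$$
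and (3) holds.

For each $m$-set $S$, let $C_S$ be a plan of maximum value with budget $k$, and put $G_S=\beta F_S$. Lemma 3.1 with $\gamma=1/(\varepsilon^2L)$ shows that, whenever $|T|\in W$,
$$\mathbb E_{S\subseteq T}F_S(T)\le k+k\,\frac{\ln(33n/k)}{\ln(\varepsilon^2L/4)}=(1+o(1))kL.$$
Since $(1-\varepsilon)(1+2\varepsilon)>1$, condition (4) holds. So $G$ is a local sample rule, and Algorithm 1 is fair by Lemma 2.1.

The set $C^*\cap S$ is a plan on $S$ with budget $k$. By (2), $V\ge(m/n)\mathrm{OPT}=(1-o(1))\mathrm{OPT}$. Apply Lemma 2.2 with $\rho=\beta$. Since $\kappa/\beta=w/n=o(1)$, the expected utility is at least
$$(1-o(1))\frac{\beta w}n\,\mathrm{OPT}=\frac{1-o(1)}{(1+5\varepsilon)L}\,\mathrm{OPT}.$$
Letting $\varepsilon$ tend to zero sufficiently slowly proves the theorem. ∎

### 3.3 Online Cohort Selection with Pending Candidates

A waiting list lets us plan with a larger budget $K$ and choose among the planned candidates once the instance is known. Any part of the true optimum that the larger plan misses can be replaced by a $k/K$ fraction of that plan.

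**Theorem 3.2.** *For linear utilities and any $B\ge0$, there is a fair algorithm with at most $B$ pending candidates that is $(1+o(1))L(y)$-competitive for every metric, as $y=n/(k+B)\to\infty$.*

*Proof.* Fix $\varepsilon\in(0,1/5]$, and let $H=k+B$ and $K=H/\ln y$. If $k>\varepsilon K$, then $y\le n/k\le(y\ln y)/\varepsilon$, and Theorem 3.1 suffices. So assume that $k\le\varepsilon K$, and use the parameters (10) with $L=L(y)$.

**The rule.** Let $F_S$ extend an optimal plan with budget $K$. Since $n/K=y\ln y$, Lemma 3.1 gives $\mathbb E_{S\subseteq T}F_S(T)\le(1+o(1))KL$ for $|T|\in W$. Fix $p^*$ as a function of the unordered instance, and define
$$G_S=\beta\Big((1-\varepsilon)\min\{p^*,F_S\}+\frac kKF_S\Big)\le\beta F_S.$$
Each $G_S$ is fair. Also $\mathbb E_{S\subseteq T}G_S(T)\le\beta k+(1+o(1))\beta kL$, so (4) holds. This rule is not local, because it uses $p^*$.

**The waiting list.** Define $\hat g$ as we defined $g$, but using the locally computable functions $\beta F_S$. Then $g\le\hat g$. The calculation in (5) shows that the average of $\hat g(T,i)$ over $i\in T$ is at most $bK/k$.

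At time $t\in W$, draw $\xi_t$ and *mark* $i_t$ if $\xi_t\le(\hat g(T_t,i_t)+b)/\beta$. Hold the first $B-k$ marked candidates and the last $k$ arrivals, and reject everyone else.

Given $T_{t-1}$, the expected number of marks before time $t$ is at most $wb(K/k+1)/\beta\le2K/\beta$. For large $y$ we have $B-k\ge H/2$. By Markov's inequality, the conditional probability of at least $B-k$ earlier marks is at most $4/(\beta\ln y)\le\varepsilon$.

**The final selection.** When the stream ends, $G$ is known. Replay Algorithm 1 with the same order and the same $\xi_t$, making two changes. First, a seat is *available* at time $t$ only if it is open and fewer than $B-k$ candidates were marked before $t$. A nominee is accepted exactly when the seat is available. Second, $\alpha_t$ is now the probability of availability given $T_{t-1}$. Step 4 is unchanged.

The new condition costs at most $\varepsilon$ in (8), so inductively $\alpha_t\ge\beta+b$ and (7) still holds. The rest of the proof of Lemma 2.1 is unchanged, so the algorithm is fair. Every nominee is marked, because $x_t/\alpha_t\le(\hat g(T_t,i_t)+b)/\beta$. Hence everyone accepted in the replay was held.

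**The utility.** Fix $S$, let $q$ be the marginals of its plan, and take all inner products over $S$. The vector $\frac K{K+k}\max\{p^*,q\}$ is fair and has mass at most $K$. Optimality of $q$ implies $u\cdot\max\{p^*,q\}\le(1+k/K)\,u\cdot q$. It follows that
$$u\cdot p^*=u\cdot\min\{p^*,q\}+u\cdot\max\{p^*,q\}-u\cdot q\le u\cdot\min\{p^*,q\}+\frac kK\,u\cdot q.$$
Thus $\sum_{i\in S}u_iG_S(i)\ge(1-\varepsilon)\beta\sum_{i\in S}u_ip_i^*$. Since $p_i\ge\frac wn\phi(i)$, the expected utility is at least
$$(1-\varepsilon)\,\frac{\beta w}n\cdot\frac mn\,\mathrm{OPT}=\frac{1-\varepsilon-o(1)}{(1+5\varepsilon)L}\,\mathrm{OPT}.$$
We again let $\varepsilon$ tend to zero slowly. ∎

### 3.4 Lower Bound

We hide valuable candidates with no twins among equally valuable candidates with many worthless twins. The construction has a spacing parameter $h$, which we will need again in Section 4.

**Lemma 3.2.** *Let $1/h$ and $M$ be positive integers and $z$ a nonnegative integer, with $k/h+M(z+1)\le n$. Fix $k/h+M+1$ sites in a metric space, at pairwise distance at least $h$. For every $\gamma\in(0,1)$ and every fair algorithm with at most $B$ pending candidates, there is an instance on these sites, with linear utility and values in $\{0,1\}$, on which*
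$$\frac{\mathbb E[\text{utility}]}{\mathrm{OPT}}\le\frac1{z+1}+\frac\gamma h+\frac{k+B}{hM(1-\gamma)\gamma^z}.$$

*Proof.* Take $k/h$ *planted* candidates and $M$ *decoys*, all of value $1$. Assign them by a uniformly random bijection to all sites but the last. Give each decoy $z$ twins of value $0$, and put all remaining candidates, also of value $0$, at the last site. Assign names uniformly at random. A uniform choice of $k$ planted candidates is fair, so $\mathrm{OPT}=k$. It suffices to bound the utility averaged over these instances.

Fairness gives each decoy the same selection probability as its twins. Decoys therefore contribute at most $k/(z+1)$.

Generate the order from independent uniform arrival times in $[0,1]$. Planted candidates who arrive after time $1-\gamma$ contribute at most $\gamma k/h$.

At time $1-\gamma$, call a valuable candidate *lone* if they have arrived and none of their twins has. Let $P$ and $Y$ be the numbers of lone planted candidates and lone decoys. Then $P\le k/h$, and $Y$ is binomial with parameters $M$ and $\pi=(1-\gamma)\gamma^z$.

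Condition on $P$, $Y$, the algorithm's coins, and everything it has seen by time $1-\gamma$. Every $P$-subset of the lone candidates is equally likely to be the planted one. Indeed, moving the unseen twins of a lone decoy to the site of a lone planted candidate exchanges their roles, and preserves both the probability of the outcome and the algorithm's view.

At most $k+B$ lone candidates are accepted or pending at that time. So planted candidates who have arrived by then contribute at most
$$(k+B)\,\mathbb E\Big[\frac P{P+Y}\Big]\le\frac{(k+B)k}h\,\mathbb E\Big[\frac1{1+Y}\Big]\le\frac{(k+B)k}{hM\pi},$$
where $0/0=0$. Adding the three contributions and dividing by $k$ proves the lemma. ∎

**Theorem 3.3.** *Every fair algorithm with at most $B$ pending candidates has competitive ratio at least $(1-o(1))L(y)$, as $y=n/(k+B)\to\infty$. This holds even for linear utilities with all values and distances in $\{0,1\}$.*

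*Proof.* Use sites at mutual distance $1$, and set
$$h=1,\qquad\gamma=\frac1{\ln y},\qquad z=\lfloor L(y)\rfloor-3,\qquad M=\Big\lfloor\frac{n-k}{z+1}\Big\rfloor.$$
For large $y$ we have $M\ge n/\ln y$ and $\gamma^z\ge(\ln y)^3/y$. The bound of Lemma 3.2 is then at most
$$\frac1{L(y)-3}+\frac1{\ln y}+\frac2{(\ln y)^2}=\frac{1+o(1)}{L(y)}.$$
∎

## 4 Black-Box Classifiers

Now each candidate has a vector $s_i\in[0,1]^d$ of scores from $d$ classifiers, all fair for the same unknown metric. The smallest metric consistent with the scores is $\|s_i-s_j\|_\infty$. We take it as $\mathcal D$ throughout this section, both in the fairness requirement and in the benchmark. For $d=1$ this is the fairness-preserving constraint of [BLNSU20].

### 4.1 Offline Plans

We treat probabilities of different magnitudes separately. Write $v_+=\max\{v,0\}$.

**Definition 4.1 (Truncated Plan).** An $(h,\eta)$-plan on $S$ consists of a fair vector $q\in[0,h]^S$ with $q(S)\le k$, and a random set $C\subseteq S$ with marginals $(q_i-\eta)_+$. Its value is $\mathbb Ef(C)$. We define $F_S$ from $q$ by (9) and put $F'_S=(F_S-\eta)_+$.

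We call $(h,\eta)$ *admissible* in either of two cases:

1. $d=1$, $h=1$ and $\eta=0$.
2. $0<h\le1$, $\eta=h^2/4$ and $1/\eta$ is an integer.

**Lemma 4.1.** *Let $(h,\eta)$ be admissible and $0<1-m/|T|\le h/16$. For any choice of $(h,\eta)$-plans on the $m$-subsets of $T$,*
$$\mathbb E_{S\subseteq T}\,F_S'(T)\le7dk.$$

*Proof.* Since $F_S'(S)\le k$, it suffices to bound the expected mass on $T\setminus S$ by $6dk$.

**Case 1.** For $v\in[-1,1]$, list the candidates of $T$ with score greater than $v$ in increasing order of score. Let $N(v)$ count the prefixes of this list that contain more non-members than members of $S$. A prefix of length $j$ has this property with probability at most $2^j16^{-j/2}=2^{-j}$, so $\mathbb EN(v)\le1$. The excess of non-members over members changes by one at each step. It is therefore at most $N(v)$ in every prefix.

Use (9) to regard $F_S$ as a function of the score on $[-1,1]$. It is piecewise linear and $1$-Lipschitz, and it vanishes at $-1$. For $\theta>0$, each component of $\{F_S>\theta\}$ is an interval whose left endpoint $v$ satisfies $F_S(v)=\theta$. The candidates in this interval form a prefix of the list for $v$. Integrating over $\theta$ and changing variables on each linear piece gives
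$$F_S(T\setminus S)-F_S(S)\le\int_0^1\sum_{v:\,F_S(v)=\theta}N(v)\,d\theta\le\int_{-1}^1N(v)\,dv.$$
Hence $\mathbb EF_S(T\setminus S)\le k+2\le6k$.

**Case 2.** Partition $[0,1]$ into $1/\eta$ intervals of length $\eta$. A *box* is a product of $d$ unions of consecutive intervals. There are at most $\eta^{-2d}$ boxes, counting the empty one. To each $a$-tuple of boxes, associate the probe that tests all candidates of $T$ in their union. We may take $\psi(a)=a\ln(4\eta^{-2d})$.

As before, let $A_\theta=\{c\in S:q_c>\theta\}$ and $a(\theta)=|A_\theta|$. For each $c\in A_\theta$, take the smallest box containing all points of $[0,1]^d$ at distance less than $q_c-\theta-\eta$ from $s_c$. These boxes cover every candidate with $F'_S(i)>\theta$.

Every point in the box for $c$ is at distance less than $q_c-\theta$ from $s_c$. By fairness of $q$, any member of $S$ in that box belongs to $A_\theta$. So the probe for these boxes finds at most $a(\theta)$ members, and $F'_S(T\setminus S)\le\int_0^1Z_{a(\theta)}\,d\theta$. Lemma 2.3 with $\gamma=h/16$ gives
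$$\mathbb EF_S'(T\setminus S)\le k\,\frac{\ln12+2d\ln(4/h^2)}{\ln(4/h)}\le(2+4d)k\le6dk.$$
∎

### 4.2 Online Cohort Selection

Probabilities of size at most $h$ can be delivered in a window of length proportional to $hn$. For small probabilities we can therefore afford to wait for a more complete sample.

**Lemma 4.2.** *Let $(h,\eta)$ be admissible with $h\ge256k/n$, and let $\mathrm{OPT}(h,\eta)$ be the maximum value of an $(h,\eta)$-plan on $U$. There is a fair algorithm with immediate decisions whose expected utility is at least $\mathrm{OPT}(h,\eta)/(256d)$.*

*Proof.* Set
$$\varepsilon=\frac12,\qquad r=\Big\lfloor\frac{hn}{16}\Big\rfloor,\qquad w=k\Big\lfloor\frac r{2k}\Big\rfloor-k,\qquad\beta=\frac1{4d},\qquad b=\frac{4k}{hn}.$$
We have $r\ge16k$, $r\ge hn/17$ and $w\ge3r/8$. Thus $hn/46\le w\le hn/32$, and (3) holds.

Choose an optimal $(h,\eta)$-plan on each $S$, and let $G_S=(\beta/h)F'_S\le\beta$. Lemma 4.1 gives $\mathbb E_{S\subseteq T}G_S(T)\le7k/(4h)\le bn/2$, which is (4). The rule is local. Since $w\beta/(nh)\le1$, each $\frac wnG_S$ is fair, and so is Algorithm 1.

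Restricting a plan from $U$ to $S$ gives a plan on $S$, so $V\ge\frac{15}{16}\mathrm{OPT}(h,\eta)$ by (2). Apply Lemma 2.2 with $\rho=\beta/h$, so that $\beta/46\le\kappa\le\beta/32$. The expected utility is at least
$$\frac1{184d}\cdot\frac{32}{33}\cdot\frac{15}{16}\,\mathrm{OPT}(h,\eta)\ge\frac{\mathrm{OPT}(h,\eta)}{256d}.$$
∎

**Theorem 4.1.** *For one classifier, there is a fair algorithm with immediate decisions that is $256$-competitive for every monotone submodular utility and all $n\ge k$. For $d$ classifiers and $n\ge256k$, there is one with ratio $O(d\log\log(n/k))$.*

*Proof.* Let $d=1$. If $n<256k$, use the uniform lottery. Otherwise use Lemma 4.2 with $(h,\eta)=(1,0)$, noting that $\mathrm{OPT}(1,0)\ge\mathrm{OPT}$.

For general $d$, let $h_0=1$ and $h_{j+1}=h_j^2/4$. Let $J$ be the first index with $h_J<256k/n$, so that $J=O(\log\log(n/k))$. Give each $i\in C^*$ an independent uniform number $\zeta_i\in(0,p_i^*]$. Place $i$ in $C_j$ if $h_{j+1}<\zeta_i\le h_j$ with $j<J$, and in $C_J$ if $\zeta_i\le h_J$. By subadditivity, $\mathrm{OPT}\le\sum_{j=0}^J\mathbb Ef(C_j)$.

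For $j<J$, the marginals of $C_j$ are $(\min\{p_i^*,h_j\}-h_{j+1})_+$. Hence $\mathbb Ef(C_j)\le\mathrm{OPT}(h_j,h_{j+1})$, and Lemma 4.2 earns at least $\mathbb Ef(C_j)/(256d)$.

For the last part, let $Q$ be a uniform $k$-subset of $U$. The expected gains of successive random elements are nonincreasing, so $\mathbb E\sum_if(i\mid Q)\le(n/k)\mathbb Ef(Q)$. The marginals of $C_J$ are at most $256k/n$, so (1) gives $\mathbb Ef(C_J)\le257\,\mathbb Ef(Q)$.

Choose uniformly among these $J$ algorithms and the uniform lottery. The mixture is fair and has expected utility at least $\mathrm{OPT}/(257d(J+1))$. ∎

**Corollary 4.1.** *The algorithms of Theorem 4.1 are individually fair for every metric for which all the input classifiers are individually fair.*

*Proof.* Every such metric is at least $\|s_i-s_j\|_\infty$, which is at least $|p_i-p_j|$. ∎

**Theorem 4.2.** *Fix $d\ge2$, $k$ and $B$. As $n\to\infty$, every fair algorithm for $d$ classifiers with at most $B$ pending candidates has competitive ratio at least $d-1-o(1)$.*

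*Proof.* Let $1/h$ be a large integer. Apply Lemma 3.2 with $M=\lfloor h^{-d}/2\rfloor$, $z=d-2$ and $\gamma=h^{1+1/d}$. For small $h$, the grid $\{0,h,\dots,1\}^d$ contains enough sites. For all sufficiently large $n$, the lemma gives the bound
$$\frac1{d-1}+h^{1/d}+O\big((k+B)h^{2/d}\big).$$
Letting $h$ tend to zero proves the theorem. ∎

## A Running Time

The quantities $x_t$ and $\alpha_t$ are averages over exponentially many sets, and approximating them would spoil exact fairness. However, Algorithm 1 needs only a coin of bias $x_t/\alpha_t$. We produce one using the following case of Huber's theorem [Hub16]. Given $\delta>0$ and a coin of unknown bias $p$ with $2p\le1-\delta$, one can toss a coin of bias exactly $2p$ using $O(1/\delta)$ tosses in expectation.

**Lemma A.1.** *For linear utilities with rational inputs, the algorithms of Theorems 3.1 and 4.1 can be implemented in expected polynomial time.*

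*Proof.* An optimal plan is found by a linear program with one variable per candidate. The same holds for an optimal $(h,\eta)$-plan after a relaxation, which we describe first.

Choose a fair vector $q\in[0,h]^S$ with $q(S)\le k$ that maximizes $u\cdot q$, and use the marginals $(q_i-\eta)_+$. Compared with the best $(h,\eta)$-plan, this can lose value on coordinates below $\eta$. To avoid that loss, we optimize over the truncated marginals directly. Use variables $q\in[0,h]^S$ and $q'\in[0,h]^S$, both fair, with $q(S)\le k$, and add the constraints
$$q_j\ge q'_i\qquad\text{whenever }\mathcal D(i,j)\le\eta,$$
together with
$$q_j\ge q_i'+\eta-\mathcal D(i,j)\qquad\text{whenever }\mathcal D(i,j)>\eta.$$
Maximize $u\cdot q'$, and take $F'_S$ to be the extension (9) of $q'$.

Every $(h,\eta)$-plan gives a feasible point, with $q'=(q-\eta)_+$. Indeed, the constraints are trivial when $q_i'=0$, and follow from fairness of $q$ when $q_i'=q_i-\eta$. So the value can only increase.

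Lemma 4.1 also remains valid. We have $q'\le q$, so $q'(S)\le k$, and Case 1 is unchanged. In Case 2, for each $c$ with $q_c'>\theta$, use the smallest box containing the points at distance less than $q_c'-\theta$ from $s_c$. A member $j$ of $S$ in this box has $\mathcal D(c,j)<q_c'-\theta+\eta$, so the constraints give $q_j>\theta$. Thus at most $|A_\theta|$ boxes, containing at most $|A_\theta|$ members, cover every candidate with $F_S'(i)>\theta$. Padding with empty boxes, the proof concludes as before. Lemma 4.2 then holds with $C_S$ having marginals $q'$. Hence $G_S$ can be evaluated in polynomial time in both theorems.

It remains to toss the coin. By (5) and (8), $x_t\ge b/n^2$ and $\alpha_t-x_t\ge\varepsilon$. We may take $\varepsilon\ge1/n$, and replace the parameters by close rational values. Sampling the subsets in the definitions of $x_t$ and $\alpha_t$ gives polynomial-time unbiased estimators of $x_t$ and $\alpha_t-x_t$. For a known $M=\mathrm{poly}(n)$, each estimator $Y$ lies in $[-M,M]$ and has mean $\mu\ge1/M$.

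Drawing $Y$ and returning heads with probability $\frac12-\frac Y{2M}$ gives a coin of bias $\frac12-\frac\mu{2M}$. Doubling this bias with $\delta=1/M^2$ and complementing the outcome gives a coin of bias $\mu/M$. We therefore have coins of biases $x_t/M$ and $(\alpha_t-x_t)/M$.

Finally, run the Bernoulli race of [DHKN17]: repeatedly choose one of the two coins uniformly and toss it, until a head appears. The first coin wins with probability exactly $x_t/\alpha_t$, and the expected number of rounds is at most $M^2$. ∎
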